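# Beyond Fully Connected Networks: How Masks and Depth Determine the Kernels of Wide Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fully connected networks with ReLU-like activations, the reproducing kernel Hilbert spaces (RKHSs) of the neural tangent kernel (NTK) and the neural network Gaussian process kernel (NNGP) are Sobolev spaces that do not depend on depth. We determine these spaces for transformers with softmax attention, residual connections, normalization and positional embeddings. The result holds for every depth, all attention masks, every bounded input domain, and all continuous activations with a finite-order non-smoothness at zero. Without masks, a transformer of any depth has the same RKHS as a two-layer fully connected network. With causal masks and $T$ tokens, the RKHS grows strictly with each of the first $T$ blocks and is constant afterwards. The final NTK is equivalent to a product of Matérn kernels, one for each prefix of the input. We also obtain the exact order of the time needed to learn each frequency, which reveals a polynomial bias of causal transformers towards early tokens.

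## 1 INTRODUCTION

An infinitely wide network in neural tangent parametrization starts as a Gaussian process and is trained like a kernel method (Neal, 1996; Jacot et al., 2018). The RKHSs of the two kernels involved describe which functions the architecture learns easily in this regime.

For fully connected networks on a sphere, the ReLU NTK is equivalent to the Laplace kernel at every depth (Geifman et al., 2020; Chen and Xu, 2021; Bietti and Bach, 2021). Holzmüller and Schölpple (2026) showed that if the first jump of the activation occurs at zero in its $s$-th derivative, $s\ge1$, then both RKHSs are typically Sobolev spaces determined by $s$ and the dimension. They leave transformers open.

The limiting kernels of transformers were computed by Hron et al. (2020). They contain Gaussian expectations of the softmax, and they are not invariant under rotations of individual tokens. Their eigenfunctions are therefore unknown, whereas the analyses above start from spherical harmonics. To our knowledge, it has not been known whether attention, masks or depth change the function space at all.

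**Contribution.** Our main result, Theorem 4, identifies both RKHSs up to equivalence of norms.

- For arbitrary masks, the RKHSs are given by an explicit weight in frequency space that depends only on the masks, the token dimension and $s$.
- Unmasked transformers of every depth are equivalent to two-layer fully connected networks.
- Causal transformers on $T$ tokens have a strict depth hierarchy that ends exactly at depth $T$. From then on, the ReLU NTK is equivalent to
$$\exp\Big(-\sum_{b=1}^T\|x_{\le b}-x'_{\le b}\|\Big),\qquad x_{\le b}=(x_1,\dots,x_b).$$

In addition, Theorem 7 determines how long gradient flow takes to learn a given frequency.

Section 2 defines the kernels. Sections 3 and 5 state the results, and Section 4 sketches the main proof. Sections 6 to 8 discuss implications, related work and limitations. Full proofs are in the appendices.

## 2 PRELIMINARIES

An input is a sequence $X=(x_1,\dots,x_T)\in\mathbb R^D$ of tokens $x_a\in\mathbb R^d$, where $D=Td$. Frequencies $\xi=(\xi_1,\dots,\xi_T)$ are split in the same way. We write $[T]=\{1,\dots,T\}$ and $x_R=(x_b)_{b\in R}$. The maximum norm is $|\cdot|$, Euclidean and Hilbert norms are $\|\cdot\|$, and $\langle\xi\rangle=1+|\xi|$. For RKHSs, $\cong$ means equality as sets with equivalent norms.

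**Transformer kernels.** We consider pre-normalized transformers. Each token is embedded linearly and receives a Gaussian positional embedding. Each of $L$ blocks then adds multi-head attention, followed by a two-layer MLP, to the residual stream. There are no biases, and normalization has no parameters. Logits are scaled by the inverse square root of the head dimension.

Letting the width, the head dimension and the number of heads tend to infinity gives the recursion below (Hron et al., 2020; see also Yang, 2020). We take it as the definition of the kernels. These are kernels on $[T]\times\mathbb R^D$, written $K_{ab}(X,X')$, and all products are pointwise. The dual activation is
$$\widehat\varphi(t)=\sum_{k\ge0}b_kt^k,$$
where $b_k$ is the square of the $k$-th normalized Hermite coefficient of $\varphi$ (Daniely et al., 2016).

**Definition 1 (Transformer kernels).** Fix $\sigma_p,\sigma_v>0$, inverse temperatures $\beta_1>0$ and $\beta_2,\dots,\beta_L\ge0$, and masks $M_\ell(a)\subseteq[T]$ with $a\in M_\ell(a)$. The NNGP kernel $K^L$ and the NTK $\Theta^L$ are obtained from
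$$K^0_{ab}=\Theta^0_{ab}=x_a^\top x'_b+\sigma_p^2\,\mathbb 1\{a=b\}$$
as follows. To *normalize* a pair $(K,\Theta)$ means to multiply both kernels by $\nu_a(X)\nu_b(X')$, where $\nu_a(X)=K_{aa}(X,X)^{-1/2}$.

*Attention in block $\ell$.* Let $(C,\Gamma)$ be the normalization of $(K^{\ell-1},\Theta^{\ell-1})$. Let $G$ be a centered Gaussian process with $\mathbb E[G_{ai}(X)G_{bj}(X')]=\beta_\ell^2C_{ab}C_{ij}$. Let $(p_{ai})_{i\in M_\ell(a)}$ be the softmax of $(G_{ai})_{i\in M_\ell(a)}$. With sums over $i,i'\in M_\ell(a)$ and $j,j'\in M_\ell(b)$, put
$$\operatorname{Att}[A]_{ab}=\sum_{i,j}A_{ij}\,\mathbb E[p_{ai}(X)p_{bj}(X')],$$
$$J_{ab}=\beta_\ell^2\sum_{i,i',j,j'}C_{ij}\big(2C_{ab}C_{i'j'}+\Gamma_{ab}C_{i'j'}+C_{ab}\Gamma_{i'j'}\big)\,\mathbb E\Big[\frac{\partial p_{ai}}{\partial G_{ai'}}(X)\frac{\partial p_{bj}}{\partial G_{bj'}}(X')\Big],$$
$$\tilde K=K^{\ell-1}+\sigma_v^2\operatorname{Att}[C],\qquad \tilde\Theta=\Theta^{\ell-1}+\sigma_v^2\big(\operatorname{Att}[2C+\Gamma]+J\big).$$

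*MLP in block $\ell$.* Let $(\tilde C,\tilde\Gamma)$ be the normalization of $(\tilde K,\tilde\Theta)$, with factors $\tilde\nu_a$. Then
$$K^\ell=\tilde K+\widehat\varphi(\tilde C),\qquad \Theta^\ell=\tilde\Theta+\widehat\varphi(\tilde C)+\widehat\varphi\,'(\tilde C)\,(\tilde C+\tilde\Gamma).$$

The weight scales of the MLP are absorbed into $\varphi$. Block $\ell$ is *unmasked* if $M_\ell(a)=[T]$ for all $a$, and *causal* if $M_\ell(a)=[a]$ for all $a$.

**Spaces defined by a weight.** Let $R\subseteq[T]$, and let $m$ be a positive, even, bounded and integrable function of $\xi_R$. For $\Omega\subseteq\mathbb R^D$, let $H[m](\Omega)$ consist of the restrictions to $\Omega$ of the functions $g(x_R)$ with $\int|\hat g|^2/m<\infty$, equipped with the quotient norm. This is the RKHS on $\Omega$ of the stationary kernel with spectral density $m$.

The weight $\langle\xi\rangle^{-2r}$ gives the Sobolev space $H^r(\Omega)$. The Matérn kernel $k_\alpha(\|x-x'\|)$ on $\mathbb R^n$ has spectral density comparable to $\langle\xi\rangle^{-n-2\alpha}$, and $k_{1/2}(r)=e^{-r}$.

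## 3 THE STRUCTURE OF TRANSFORMER KERNELS

We use the continuous, finitely smooth activations of Holzmüller and Schölpple (2026).

**Assumption 2 (Activation).** The function $\varphi$ is continuous. On each of $(-\infty,0)$ and $(0,\infty)$, it is smooth and all its derivatives are polynomially bounded. Its *smoothness* $s=\inf\{j:\varphi^{(j)}(0+)\ne\varphi^{(j)}(0-)\}$ is finite. We put $\kappa=2s-1\ge1$.

ReLU, LeakyReLU and SELU have $s=1$. Squared ReLU and CELU have $s=2$.

The weight in the main theorem sums over the ways in which several MLPs can produce a frequency together.

**Definition 3 (Units and cascades).** A *unit* is a pair $(\ell,a)\in[L]\times[T]$, standing for the MLP of block $\ell$ at position $a$. Units are partially ordered by the transitive closure of $(\ell-1,i)<(\ell,a)$ for $i\in M_\ell(a)$. Their *receptive fields* are
$$R(1,a)=M_1(a),\qquad R(\ell,a)=\bigcup_{i\in M_\ell(a)}R(\ell-1,i).$$

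A *cascade* $\tau$ at a unit $U$ is an ordered rooted tree with at most $T$ children per node. Each node $z$ carries a unit $U_z$ and a scale $\rho_z\in\mathbb D=\{1,2,4,\dots\}$. The root carries $U$. A node $z$ with parent $z^-$ satisfies $U_z<U_{z^-}$ and $\rho_z\ge\rho_{z^-}$.

With $\rho_{z^-}=1$ for the root, the *weight* and the *resolution* of $\tau$ are
$$\operatorname{wt}(\tau)=\prod_z\rho_z^{-\kappa}\Big(\frac{\rho_{z^-}}{\rho_z}\Big)^2,\qquad \lambda_b(\tau)=\max\big(\{1\}\cup\{\rho_z:b\in R(U_z)\}\big).$$
Finally,
$$m_U(\xi)=\sum_{\tau\text{ at }U}\operatorname{wt}(\tau)\prod_{b\in R(U)}\lambda_b(\tau)^{-d}\,\mathbb 1\{|\xi_b|\le\lambda_b(\tau)\}.$$

**Theorem 4 (Main result).** *Let Assumption 2 hold, let $\Omega\subset\mathbb R^D$ be bounded, and let $U=(L,a)$. Denote the RKHSs of $K^L_{aa}$ and $\Theta^L_{aa}$ on $\Omega$ by $\mathcal H^{\rm NNGP}_L$ and $\mathcal H^{\rm NTK}_L$.*

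**i) Arbitrary masks.** *We have*
$$\mathcal H_L^{\rm NNGP}\cong H[m_U](\Omega),\qquad \mathcal H_L^{\rm NTK}\cong H[\langle\xi\rangle^2m_U](\Omega).$$
*The RKHSs of the full kernels on $[T]\times\Omega$ are equivalent to the direct sums of these spaces over $a$.*

**ii) Unmasked first block.** *For every $L\ge1$ and all later masks,*
$$\mathcal H_L^{\rm NNGP}\cong H^{D/2+s+1/2}(\Omega),\qquad \mathcal H_L^{\rm NTK}\cong H^{D/2+s-1/2}(\Omega).$$

**iii) Causal blocks and $a=T$.**

*a) For $L=1$, the spaces are those in ii).*

*b) If $\Omega$ has nonempty interior, then for both kernels*
$$\mathcal H_1\subsetneq\mathcal H_2\subsetneq\dots\subsetneq\mathcal H_T\cong\mathcal H_{T+1}\cong\mathcal H_{T+2}\cong\cdots.$$

*c) For $L\ge T$, the space $\mathcal H^{\rm NTK}_L$ is equivalent to the RKHS of*
$$\prod_{b=1}^Tk_{s-1/2}\big(\|x_{\le b}-x'_{\le b}\|\big).$$

**Remark 5 (What determines the space).** The parameters $\sigma_p,\sigma_v,\beta_\ell$ affect only the constants of equivalence. In particular, all attention after the first block can be replaced by uniform averaging over the mask without changing the RKHS. For every architecture, the NNGP space has exactly one more derivative than the NTK space. Part i) covers all linear readouts; mean pooling, for example, gives the sum of the spaces of the individual positions.

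For $T=1$, we obtain the exponents of Holzmüller and Schölpple (2026), now for normalized residual networks on arbitrary bounded sets. Their parity exceptions do not occur, because the positional embedding acts as a bias.

**Example 6 (Two tokens).** For ReLU, causal masks and $T=2\le L$, the NTK weight is comparable to
$$\langle\xi\rangle^{-2d-1}+\langle\xi\rangle^{-d-1}\langle\xi_2\rangle^{-d-1}.$$
The first term is the weight of a fully connected network. In the second, the unit $(1,1)$ produces a rough function of $x_1$, and the unit $(2,2)$ modulates it at a coarser scale using both tokens.

## 4 PROOF SKETCH FOR THE MAIN THEOREM

We compare the kernels with stationary kernels in the positive semidefinite order, so no eigenfunctions are needed. The activation enters only through
$$\sum_{\rho^2\le k<4\rho^2}b_k\asymp\rho^{-\kappa-2}\qquad\text{for large }\rho. \tag{1}$$
The task is therefore to understand the powers $\tilde C^k$ uniformly in $k$.

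We first show that the input of each MLP determines its whole receptive field $R$ in a Lipschitz manner. In the first block, this uses the randomness of the attention logits. Hence $\tilde C_{aa}^k$ is close to a Gaussian bump of width $1/\rho\approx k^{-1/2}$ in $x_R-x'_R$.

This approximation misses the singularities that $\tilde C$ inherits from earlier units. We split off their part at frequencies above $\rho$, which has size $o(1/k)$, and expand the power binomially. Each use of this part gains a factor $k\approx\rho^2$. It becomes a child in the cascade, and at most $T$ children matter.

For the upper bound, we develop a calculus of multiscale decompositions that is stable under smooth functions and high powers (Appendix C). For the lower bound, the Schur product theorem isolates single binomial terms. A Gårding-type inequality then replaces the input-dependent bump by a stationary one (Appendix D). Its error can be absorbed after summing over the scales.

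## 5 SPECTRAL BIAS AND TOKEN POSITION

Let $U=(L,a)$ satisfy $R(U)=[T]$. Let the input distribution $P_X$ have a smooth density supported in a cube $\Omega$. Let $\mathcal T$ be the integral operator of $\Theta^L_{aa}$ on $L_2(P_X)$.

Kernel gradient flow on the population square loss, started at zero with target $f$, is $f_t=(I-e^{-t\mathcal T})f$. Let $t(\xi)$ be the time at which the $L_2$ error for $f=\cos(\xi\cdot X)$ has halved. Finally, let
$$r_b=\min\{\#R(U'):U'\le U,\ b\in R(U')\}$$
be the size of the smallest receptive field that contains token $b$.

**Theorem 7.** *Under Assumption 2, the following hold.*

*i) For large $|\xi|$, we have $t(\xi)\asymp\big(\langle\xi\rangle^2m_U(\xi)\big)^{-1}$.*

*ii) If only $\xi_b$ is nonzero, then $t(\xi)\asymp|\xi|^{r_bd+2s-1}$ for large $|\xi|$. A function $g(x_b)$ lies in $\mathcal H_L^{\rm NTK}$ if and only if $g\in H^{r_bd/2+s-1/2}$ on the corresponding $d$-dimensional cube.*

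*iii) The $j$-th largest eigenvalue of $\mathcal T$ is of order $j^{-1-(2s-1)/D}$, for all masks and depths.*

**Example 8 (Position bias).** An unmasked transformer has $r_b=T$ for every token. A causal transformer with $L\ge2$ and $a=T$ has $r_b=b$. With ReLU, it therefore learns frequency $n$ in its $b$-th token in time of order $n^{bd+1}$. If instead the first block has $M_1(a)=\{a\}$, so that an MLP acts before tokens are mixed, then $r_b=1$ for every token.

## 6 IMPLICATIONS

**Transformers vs. fully connected networks.** In the setting of Section 5, the RKHS is that of a fully connected network exactly when every unit $U'\le U$ sees all tokens. Indeed, the proof of Theorem 4 ii) applies in that case, and otherwise some $r_b<T$. Any enlargement of the function space thus comes from restricting attention.

**Deep vs. shallow networks.** The conclusion that deep equals shallow holds for unmasked transformers and fails for causal ones. For each $L<T$, Appendix E constructs frequencies in the first $L$ tokens that depth $L+1$ learns faster than depth $L$ by a power of $|\xi|$. The exponent we prove decreases exponentially with $L$.

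**Eigenvalue decay.** Neural kernels are often compared through the decay of their ordered eigenvalues. By Theorem 7 iii), this decay is the same for all the kernels above, even when their RKHSs differ.

## 7 RELATED WORK

**Infinitely wide transformers.** Hron et al. (2020) derived the kernels studied here, and Yang (2020) developed general rules for computing NTKs. Lavie et al. (2024) used permutation symmetry to study the inductive bias of Gaussian process limits of transformers. Wu et al. (2025) showed that causal masks bias iterated attention towards early positions. These works do not identify an RKHS.

**RKHSs of neural kernels.** Besides the results in Section 1, the fully connected ReLU NTK has been studied on general domains (Li et al., 2024; El Khoury et al., 2026, Appendix G). Geifman et al. (2022) bounded the eigenvalues of convolutional kernels on products of spheres.

Closest to our work, Cagnetta et al. (2023) derived spectral asymptotics for deep convolutional networks with non-overlapping patches. The principle that the smallest relevant receptive field sets the exponent, as in Theorem 7 ii), is theirs. These convolutional kernels are diagonalized by products of spherical harmonics, unlike transformer kernels.

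**Techniques.** Cascades are motivated by the branching-process view of compositional kernels (Liang and Tran-Bach, 2020); see also the power series of Murray et al. (2023). Our splitting of high powers resembles truncation arguments for heavy-tailed sums (Nagaev, 1979). Multiscale decompositions along nested subspaces appear in the theory of flag kernels (Nagel et al., 2001). Appendix D adapts the classical freezing of coefficients and the IMS localization formula (Cycon et al., 1987).

## 8 CONCLUSION

We have determined the RKHSs of infinitely wide transformers in terms of their masks and the smoothness of their activation.

**Possible extensions.** The theorems concern the limiting kernels of Definition 1 and give no finite-width error bounds. Their constants depend on the architecture, including $T$ and $L$. They are informative for continuous tokens, such as patches, time series or regression examples; finite vocabularies would require quantitative constants. Without absolute positional embeddings, different positions can have equal features, which creates singularities that we do not treat. Infinitely smooth activations such as GELU are also not covered.

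## A OVERVIEW AND NOTATION

Appendix B collects the properties of cascades. Appendices C and D provide the tools for upper and lower bounds. Appendix E proves Theorem 4, and Appendix F proves Theorem 7.

**Conventions.** Constants in $\lesssim$ and $\asymp$ may depend on the architecture, $\varphi$, $\Omega$, and the orders of derivatives or decay. They never depend on the running scale $\rho$, the frequency, or the power $k$.

For kernels, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\precsim B$ means that $A\preceq cB$ for a constant $c$. For continuous kernels on a torus, this agrees with the order of their integral operators. Kernels that dominate each other have equivalent RKHSs on every subset (Aronszajn, 1950).

By the Schur product theorem, multiplication by a positive semidefinite kernel preserves $\preceq$. In particular, all summands of $\tilde K,\tilde\Theta,K^\ell,\Theta^\ell$ in Definition 1 are positive semidefinite.

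**Hermite coefficients.** We use the following facts from the appendix on dual activations of Holzmüller and Schölpple (2026). Let $s_j(x)=\operatorname{sgn}(x)x^j/(2\,j!)$.

- The $k$-th Hermite coefficient of $s_j$ has modulus $\asymp(k+1)^{-3/4-j/2}$ if $k-j$ is odd, and vanishes otherwise.
- If $\Delta_j$ is the jump of $\varphi^{(j)}$ at zero, the coefficients of $\varphi-\sum_{j<n}\Delta_js_j$ are $o(k^{-n/2})$.

Taking $n=s+2$ shows that $b_k\lesssim(k+1)^{-s-3/2}$, with a matching lower bound for large $k$ of one parity. This gives (1). The corresponding sums for $\widehat\varphi\,'$ are of order $\rho^{-\kappa}$.

**Reduction to a torus.** Choose $A_0$ with $\Omega\subseteq[-A_0,A_0]^D$. Embed $\mathbb T=\mathbb R/2\pi\mathbb Z$ smoothly in $\mathbb R^2$ so that $t\mapsto(A_0t,0)$ on $[-1,1]$. Applying this to each coordinate gives an embedding $\iota:\mathbb T^d\to\mathbb R^{2d}$.

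Replace $x_a^\top x'_b$ by $\iota(x_a)^\top\iota(x'_b)$ in Definition 1. On $[-1,1]^D$, the resulting kernels are dilations of the original ones. We work on $\mathbb T^D$ with its Haar probability measure until the end of Proposition E.1.

We regard kernels as functions of $X$ and $h=X-X'$, with $h$ represented in $[-\pi,\pi)^D$. **The derivative $\partial_X$ is always taken at fixed $h$.** The set $\mathbb Z^R$ consists of all $\xi\in\mathbb Z^D$ with $\xi_b=0$ for $b\notin R$.

**Profiles.** A *profile* is a summable function $w:\mathbb D^T\to[0,\infty)$. It *lives on $R$* if all $\lambda$ in its support equal $1$ outside $R$. We write $\dot w(\lambda)=|\lambda|^2w(\lambda)$. The restrictions of $w$ to $|\lambda|>\rho$ and $|\lambda|\le\rho$ are $w_{>\rho}$ and $w_{\le\rho}$.

Let $\delta_{\rho,R}$ be the point mass at the vector that equals $\rho$ on $R$ and $1$ elsewhere, and let $\delta_1=\delta_{1,R}$. With $\vee$ denoting the coordinatewise maximum of vectors, put
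$$(w\vee w')(\lambda)=\sum_{\lambda'\vee\lambda''=\lambda}w(\lambda')w'(\lambda''),\qquad E(w)=\sum_{j=0}^Tw^{\vee j},\qquad w^{\vee0}=\delta_1 .$$

The maximum of $j\ge T$ vectors is already the maximum of some $T$ of them. Therefore $w^{\vee j}\le\binom jT\|w\|_1^{j-T}w^{\vee T}$. For $\|w\|_1\lesssim1$ and any constant $A$, this gives
$$\sum_{j\ge0}\frac{(Aw)^{\vee j}}{j!}\lesssim E(w),\qquad E(w)\vee E(w)\lesssim E(w). \tag{A.1}$$

**Stationary kernels.** For $N>d$, define
$$q_\lambda(\xi)=\prod_b\lambda_b^{-d}\,\mathbb 1\{|\xi_b|\le\lambda_b\},\qquad q^N_\lambda(\xi)=\prod_b\lambda_b^{-d}(1+|\xi_b|/\lambda_b)^{-N},$$
$$m[w]=\sum_\lambda w(\lambda)q_\lambda,\qquad S_R[w](h)=\sum_{\xi\in\mathbb Z^R}m[w](\xi)e^{i\xi\cdot h}.$$
Define $S^N_R[w]$ in the same way from $q^N_\lambda$. Note that $|S_R[w]|\lesssim\|w\|_1$. If $w$ lives on $R$ and $w'$ lives on $R'\subseteq R$, then
$$S_R[w\vee w']\precsim S_R[w]\,S_{R'}[w'],\qquad S^N_R[w]\,S_{R'}[w']\precsim S^N_R[w\vee w']. \tag{A.2}$$

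To see this, convolve the Fourier coefficients one token at a time, and let $r$ be the larger of the two scales. The convolution of two normalized boxes is $\gtrsim r^{-d}$ on $|\xi_b|\le r$. The convolution of a box with a factor of $q^N$ is $\lesssim r^{-d}$ everywhere, and it is $\lesssim r^{N-d}|\xi_b|^{-N}$ for $|\xi_b|>2r$.

Call $w$ *doubling on $R$* with constant $A$ if it lives on $R$ and $w(\lambda)\le Aw(\lambda^+)$ for all $\lambda$. Here $\lambda^+$ is obtained by doubling the entries in $R$.

**Lemma A.1 (Doubling profiles).** *Let $w$ be doubling on $R$. The following hold, with constants that depend on $w$ only through $A$.*

*(a) There is $p\ge0$ such that, for $\xi,\xi'$ supported in $R$,*
$$m[w](\xi)\lesssim m[w](2\xi),\qquad m[w](\xi)\lesssim\langle\xi-\xi'\rangle^p\,m[w](\xi').$$

*(b) For large $N$, we have $S^N_R[w]\precsim S_R[w]$.*

*(c) If $V$ is a smooth positive function of $x_R$, then $V(X)V(X')S_R[w]$ and $S_R[w]$ dominate each other.*

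*Proof.* (a) Suppose $\max(1,|\xi'_b|)\le2\max(1,|\xi_b|)$ for all $b$. Then $q_\lambda(\xi)\le2^Dq_{\lambda^+}(\xi')$, so $m[w](\xi)\le2^DA\,m[w](\xi')$. Iterating gives the claim.

(b) We have $q^N_\lambda(\xi)\lesssim\sum_{i\ge0}2^{-iN}q_\lambda(2^{-i}\xi)$. Sum over $\lambda$ and use (a).

(c) The quadratic form of $V(X)V(X')S_R[w]$ at $f$ is $\sum_{\xi\in\mathbb Z^R}m[w](\xi)|\hat V*\hat f(\xi)|^2$. The sequence $\hat V$ is supported in $\mathbb Z^R$ and decays rapidly. Young's inequality and (a) give one direction. Using $1/V$ gives the other. ∎

## B CASCADES

A *spine* of a cascade is a path from the root to a node of maximal scale. It has at most $L$ nodes. The ratios $\rho_{z^-}/\rho_z$ telescope along it, so
$$|\lambda(\tau)|^2\operatorname{wt}(\tau)=\prod_z\rho_z^{-\kappa}\prod_{z\notin\text{spine}}\Big(\frac{\rho_{z^-}}{\rho_z}\Big)^2\le\prod_z\rho_z^{-\kappa}. \tag{B.1}$$

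There are only finitely many trees labeled with units. Summing geometric series therefore gives, for $n_1,\dots,n_j\ge1$,
$$\sum_{\substack{\tau\text{ has distinct nodes}\\ \text{of scales }\ge n_1,\dots,\ge n_j}}\ \prod_z\rho_z^{-\kappa}\lesssim(n_1\cdots n_j)^{-\kappa}. \tag{B.2}$$

Let $w_U^r(\lambda)$ be the total weight of the cascades at $U$ with resolution $\lambda$ and root scale at least $r$. Put $w_U=w_U^1$, so that $m_U=m[w_U]$ on frequencies supported in $R(U)$. Decomposing at the root gives
$$v_U^\rho:=\sum_{U'<U}w^\rho_{U'},\qquad u_U^\rho:=\delta_{\rho,R(U)}\vee E(\rho^2v_U^\rho),\qquad w_U^r=\sum_{\rho\ge r}\rho^{-\kappa-2}u^\rho_U. \tag{B.3}$$
In particular, $\delta_1+v_U^1\le u_U^1\le w_U$.

Doubling all scales of a cascade is injective, replaces $\lambda$ by $\lambda^+$, and changes the weight by a bounded factor. Hence **every family of cascades at $U$ that is closed under doubling has a profile that is doubling on $R(U)$**, with a constant independent of the family. Repeated doubling also gives
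$$m[w_U]\lesssim m[w_U^{r}]\qquad\text{for each fixed }r. \tag{B.4}$$
Both statements remain true if the weights are multiplied by $|\lambda|^2$ or by the squared root scale.

**Lemma B.1 (Rules for cascade profiles).** *Fix $U$, and omit it from $u$, $v$ and $R$.*

*(a) We have $\|w_U^\rho\|_1\lesssim\rho^{-\kappa-2}$, $\ \|\dot w_U\|_1<\infty$, and $u^\rho\vee u^\rho\lesssim u^\rho$.*

*(b) We have $\delta_{\rho,R}\vee E\big(\rho^2(u^1)_{>\rho}\big)\lesssim u^\rho$.*

*(c) We have $\rho^2u^\rho\vee\dot u^1\lesssim\dot u^\rho\lesssim\rho^2u^\rho\vee(\delta_1+\dot v^1)$.*

*(d) We have $m[\dot w_U](\xi)\asymp\langle\xi\rangle^2m_U(\xi)$ for $\xi$ supported in $R$.*

*Proof.* (a) By induction over the blocks, $\|\rho^2v^\rho\|_1\lesssim1$. Hence $\|u^\rho\|_1\lesssim1$, and the first and third claims follow from (B.3) and (A.1). The second follows from (B.1) and (B.2).

(b) Fix $\rho$ and write $\delta=\delta_{\rho,R}$. For a profile $\mu$ living on $R$, let $[\mu]$ be the least constant such that
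$$\delta\vee\rho^2\mu_{>\rho}\le[\mu]\,u^\rho .$$
Since $\delta\vee\mu_{\le\rho}=\|\mu_{\le\rho}\|_1\delta$ and $\delta\le u^\rho$, we have $\delta\vee\mu\le(\|\mu\|_1+\rho^{-2}[\mu])u^\rho$. Also, $(\mu^{\vee j})_{>\rho}\le j\,\mu_{>\rho}\vee\mu^{\vee(j-1)}$. Together with (a), this shows
$$\|\mu\|_1\lesssim1\ \text{ and }\ [\mu]\lesssim\rho^2\quad\Longrightarrow\quad[E(\mu)]\lesssim[\mu]. \tag{B.5}$$

We prove $[w_{U'}]\lesssim1$ for all $U'<U$ by induction over the block of $U'$. The definition of $u^\rho$ gives $[w^\rho_{U'}]\le1$. For $r<\rho$, the profile $\mu=r^2v^r_{U'}$ has bounded mass by (a), and $[\mu]\lesssim r^2$ by induction. Thus $[u^r_{U'}]=[E(\mu)]\lesssim r^2$, and
$$[w_{U'}]\lesssim1+\sum_{r<\rho}r^{-\kappa-2}r^2\lesssim1 .$$
Now (B.5) gives $[u^1]=[E(v^1)]\lesssim1$. Taking $\vee$-powers and using (a) proves (b).

(c) Split $\dot u^1$ at $\rho$. The low part contributes at most $\|\dot u^1\|_1\rho^2u^\rho\lesssim\dot u^\rho$, because $|\lambda|\ge\rho$ on the support of $u^\rho$. The high part contributes at most $|\lambda|^2\big(u^\rho\vee\rho^2(u^1)_{>\rho}\big)$, which is $\lesssim\dot u^\rho$ by (a) and (b).

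For the second inequality, consider the terms $\delta\vee(\rho^2v^\rho)^{\vee j}$ of $u^\rho$. If $j=0$, then $|\lambda|=\rho$. Otherwise $|\lambda|$ is attained by one of the $j$ factors. The term multiplied by $|\lambda|^2$ is then at most $j\,\delta\vee(\rho^2v^\rho)^{\vee(j-1)}\vee\rho^2\dot v^\rho$.

(d) Only cascades with $|\lambda|\ge\max(1,|\xi|)$ contribute, which gives $\gtrsim$.

Conversely, let $n\in\mathbb D$ be minimal with $n\ge|\xi|$. Given $\tau$, form cascades $\tau'$ and $\tau''$ with the scales $\min(\rho_z,n)$ and $\max(\rho_z/n,1)$. The pair $(\tau',\tau'')$ determines $\tau$, and
$$\operatorname{wt}(\tau)=\operatorname{wt}(\tau')\operatorname{wt}(\tau''),\qquad|\lambda(\tau)|\le n|\lambda(\tau'')|,\qquad q_{\lambda(\tau)}(\xi)\le q_{\lambda(\tau')}(\xi).$$
Summing gives $m[\dot w_U](\xi)\le n^2\|\dot w_U\|_1\,m_U(\xi)$. ∎

## C A CALCULUS FOR UPPER BOUNDS

For a smooth function $F(X,h)$, define
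$$\|F\|_{\lambda,N}=\max_{|\alpha|+|\gamma|\le N}\ \sup_{X,h}\ \big|\partial_X^\gamma\partial_h^\alpha F\big|\prod_b\lambda_b^{-|\alpha_b|}(1+\lambda_b\|h_b\|)^{d+1}.$$
Here $|\alpha|$ is the order of a multi-index. The Leibniz rule gives
$$\|FF'\|_{\lambda\vee\lambda',N}\le2^N\|F\|_{\lambda,N}\|F'\|_{\lambda',N}. \tag{C.1}$$

Let $\mathcal A(w)$ consist of all sums $F=\sum_\lambda F_\lambda$ such that, for each $N$, we have $\|F_\lambda\|_{\lambda,N}\le A_Nw(\lambda)$ for all $\lambda$. Membership is *uniform* in a parameter if the constants $A_N$ do not depend on it. We write $F_{\le\rho}$ and $F_{>\rho}$ for the sums over $|\lambda|\le\rho$ and $|\lambda|>\rho$.

Smooth functions lie in $\mathcal A(\delta_1)$. For $F\in\mathcal A(w)$, the diagonal $F(X,0)$ is smooth. If $\|\dot w\|_1<\infty$, all derivatives $\partial_X^\gamma\partial_h^\alpha F$ with $|\alpha|\le2$ are continuous.

**Lemma C.1 (Rules for $\mathcal A$).**

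*(a) We have $\mathcal A(w)\cdot\mathcal A(w')\subseteq\mathcal A(w\vee w')$.*

*(b) Let $\|\dot w\|_1<\infty$, and let $F$ be a vector of real functions in $\mathcal A(w)$. If $\Psi$ is smooth near the range of $F$, then $\Psi(F)\in\mathcal A(E(w))$.*

*(c) Let $w$ be doubling on $R$. If a symmetric kernel $F\in\mathcal A(w)$ depends only on $x_R,x'_R$, then $F\precsim S_R[w]$.*

*Proof.* (a) This follows from (C.1).

(b) We may assume $\Psi\in C_c^\infty$. Then $\Psi(F)=\int\hat\Psi(t)e^{it\cdot F}dt$ with $\hat\Psi$ rapidly decaying. Given $t$, choose $\rho\in\mathbb D$ minimal with $\rho\ge|t|$, and write
$$e^{it\cdot F}=e^{it\cdot F_{\le\rho}}\sum_{j\ge0}\frac{(it\cdot F_{>\rho})^j}{j!}.$$
The first factor is smooth, and each of its $C^N$ norms grows polynomially in $\rho$. Since $\|\rho w_{>\rho}\|_1\lesssim1$, (C.1) and (A.1) place the second factor uniformly in $\mathcal A(E(\rho w_{>\rho}))$.

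Moreover, $E(\rho w_{>\rho})\le\rho^TE(w)$. Thus $e^{it\cdot F}\in\mathcal A(E(w))$, with each constant $A_N$ polynomial in $|t|$. Integrating each component over $t$ proves the claim.

(c) Write $F=\sum_{\xi,\xi'}\hat F(\xi,\xi')e^{i\xi\cdot X-i\xi'\cdot X'}$. Only $\xi,\xi'\in\mathbb Z^R$ occur. In the variables $(X,h)$, the frequencies are $(\xi-\xi',\xi')$. Integration by parts gives, for every $N$,
$$|\hat F(\xi,\xi')|\lesssim\langle\xi-\xi'\rangle^{-N}\sum_\lambda w(\lambda)q_\lambda^N(\xi').$$
For large $N$, Lemma A.1 (a) and (b) bound the right side by a multiple of
$$\langle\xi-\xi'\rangle^{-D-1}\sqrt{m[w](\xi)\,m[w](\xi')}.$$
The Schur test completes the proof. ∎

Dual activations are not smooth at $1$, so Lemma C.1 (b) does not apply to them there. The next lemma takes its place.

**Lemma C.2 (High powers).** *Let $w$ live on $R$, with $\|\dot w\|_1<\infty$. Let $F\in\mathcal A(w)$ be real and depend only on $x_R,h_R$. Suppose that*
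$$F(X,0)=1,\qquad|F(X,h)|\le1-c\|h_R\|^2$$
*for some $c>0$. Then, uniformly over $\rho\in\mathbb D$ and $\rho^2\le k<4\rho^2$,*
$$F^k\in\mathcal A\big(\delta_{\rho,R}\vee E(\rho^2w_{>\rho})\big).$$

*Proof.* Setting all other variables to zero, we may assume that each $F_\lambda$ depends only on $x_R,h_R$. This changes its norms by a bounded factor, since $\lambda_b=1$ outside $R$.

**Step 1: The low part.** For every $X$, the function $F(X,\cdot)$ attains its maximum $1$ at $h=0$. Thus $\nabla_hF(X,0)=0$, and Taylor's theorem gives
$$|\partial_X^\gamma F|\lesssim\|h_R\|^2\quad(\gamma\ne0),\qquad|\partial_X^\gamma\nabla_hF|\lesssim\|h_R\|\quad(\text{all }\gamma). \tag{C.2}$$
Since $\|\dot w\|_1<\infty$, the derivative $\partial_X^\gamma\partial_h^\alpha$ is $O(\rho^{|\alpha|-2})$ on $F_{>\rho}$ if $|\alpha|\le1$, and on $F_{\le\rho}$ if $|\alpha|\ge2$. Consequently, for $(\alpha,\gamma)\ne0$,
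$$|F_{\le\rho}|\le1-c\|h_R\|^2+O(\rho^{-2}),\qquad\rho^{-|\alpha|}|\partial_X^\gamma\partial_h^\alpha F_{\le\rho}|\lesssim\rho^{-2}(1+\rho\|h_R\|)^2 .$$

Let $i\le k$. A derivative of order at most $N$ of $F_{\le\rho}^i$ is a sum of boundedly many terms. Each consists of $n\le\min(i,N)$ derivatives of $F_{\le\rho}$, the power $F_{\le\rho}^{i-n}$, and a coefficient at most $k^n$. Hence
$$\rho^{-|\alpha|}\big|\partial_X^\gamma\partial_h^\alpha F_{\le\rho}^i\big|\lesssim(1+\rho\|h_R\|)^{2N}e^{-ci\|h_R\|^2}. \tag{C.3}$$

**Step 2: Binomial expansion.** Let $\lambda$ be the support point of $\delta_{\rho,R}$. If $j\le k/2$, then (C.3) gives $\|F_{\le\rho}^{k-j}\|_{\lambda,N}\lesssim1$. If $j>k/2$, it gives a bound polynomial in $\rho$, which is $\lesssim2^j$. Apply (C.1) to
$$F^k=\sum_j\binom kjF_{\le\rho}^{k-j}F_{>\rho}^j,\qquad\binom kj\le\frac{(4\rho^2)^j}{j!}.$$
The $N$-th norms of the resulting components are bounded by a multiple of $\delta_{\rho,R}\vee\sum_j(A'_N\rho^2w_{>\rho})^{\vee j}/j!$. Since $\|\rho^2w_{>\rho}\|_1\le\|\dot w\|_1$, the claim follows from (A.1). ∎

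## D A GÅRDING-TYPE INEQUALITY

**Lemma D.1.** *Let $R_1,\dots,R_T\subseteq[T]$ be nonempty. For each large $k$, let $P=P^{(k)}$ be a continuous positive semidefinite kernel on $[T]\times\mathbb T^D$ such that $P_{ab}$ depends only on $x_{R_a},x'_{R_b}$. Define $\rho\in\mathbb D$ by $\rho^2\le k<4\rho^2$. Assume the following.*

*(a) For some $c>0$ and all $\gamma$,*
$$|\partial_X^\gamma P_{aa}|\lesssim e^{-c\rho^2\|h_{R_a}\|^2},\qquad|\partial_X^\gamma P_{ab}|\lesssim e^{-c\rho^2}\quad(a\ne b).$$

*(b) For continuous positive definite matrix functions $\Lambda_a(x_{R_a})$,*
$$P_{aa}-\exp\big(-\tfrac k2h_{R_a}^\top\Lambda_ah_{R_a}\big)\to0\quad\text{uniformly as }k\to\infty.$$

*Then there is $c_0>0$ such that, for every $N>d$, as $k\to\infty$,*
$$P\succeq\operatorname{diag}_a\Big(c_0\,S_{R_a}[\delta_{\rho,R_a}]-o(1)\,S^N_{R_a}[\delta_{\rho,R_a}]\Big).$$

*Proof.* Put $D_a=d\,\#R_a$.

**Step 1: Freezing the coefficients.** Fix $a$ and work in the variables $x_{R_a}$. Choose $\vartheta>0$ with $\Lambda_a\succeq\vartheta I$, and let $c_1=\min(\vartheta^{D_a}/\det\Lambda_a)^{1/2}$. For each $y$, the function
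$$g_y(h)=e^{-kh^\top\Lambda_a(y)h/2}-c_1e^{-\vartheta k\|h\|^2/2}$$
has a nonnegative Fourier transform on $\mathbb R^{D_a}$.

Let $\chi_y\ge0$ be the translates of a fixed smooth bump, rescaled to radius $\rho^{-1/2}$ and normalized so that $\int\chi_y(X)^2dy=1$. Then
$$P'(X,X')=\int\chi_y(X)\chi_y(X')g_y(h)\,dy$$
is positive semidefinite on the torus.

Let $g$ be the periodization of $e^{-\vartheta k\|h\|^2/2}$. The difference $P_{aa}-c_1g-P'$ is $O(e^{-c'\rho^2\|h\|^2})$. By (b) and the continuity of $\Lambda_a$, it tends to zero uniformly on $\|h\|\le A/\rho$ for each fixed $A$. The Schur test shows that its operator norm is $o(\rho^{-D_a})$.

The Fourier coefficients of $g$ are positive, and they are $\gtrsim\rho^{-D_a}$ for $|\xi|\le\rho$. The off-diagonal blocks of $P$ have exponentially small norm. With $\Pi_a$ the projection onto functions of $x_{R_a}$, we obtain the operator inequality
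$$P\succeq\operatorname{diag}_a\big(c_0S_{R_a}[\delta_{\rho,R_a}]-o(\rho^{-D_a})\Pi_a\big). \tag{D.1}$$

**Step 2: Localizing the error in frequency.** Let $\theta$ be a Lipschitz function that equals $0$ on $|\xi|\le1$ and $\pi/2$ on $|\xi|\ge2$. Let $Q$ and $Q'$ be the Fourier multipliers $\cos\theta(\xi/\rho)$ and $\sin\theta(\xi/\rho)$. Then $P=QPQ+Q'PQ'+Z$, where
$$\hat Z_{ab}(\xi,\xi')=\hat P_{ab}(\xi,\xi')\Big(1-\cos\big(\theta(\xi/\rho)-\theta(\xi'/\rho)\big)\Big).$$
The term $Q'PQ'$ is positive semidefinite. By (D.1), the term $QPQ$ satisfies the claimed bound, since $Q$ equals $1$ on $|\xi|\le\rho$ and vanishes on $|\xi|\ge2\rho$.

It remains to bound $Z$. Assumption (a) and integration by parts in $X$ give, for every $N'$,
$$|\hat Z_{ab}(\xi,\xi')|\lesssim\rho^{-2}\rho^{-(D_a+D_b)/2}\langle\xi-\xi'\rangle^{-N'}.$$
This entry vanishes unless $\xi\in\mathbb Z^{R_a}$, $\xi'\in\mathbb Z^{R_b}$ and $\min(|\xi|,|\xi'|)\le2\rho$. In that case, $\langle\xi/\rho\rangle\langle\xi'/\rho\rangle\lesssim\langle\xi-\xi'\rangle$. For large $N'$, the Schur test therefore gives $-Z\precsim\rho^{-2}\operatorname{diag}_aS^N_{R_a}[\delta_{\rho,R_a}]$. ∎

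## E TRANSFORMER KERNELS

### E.1 Induction over the blocks

**Proposition E.1.** *Let $1\le\ell\le L$, and write $U_a=(\ell,a)$ and $R_a=R(U_a)$. Then*
$$K^\ell_{ab}\in\mathcal A(w_{U_a}),\qquad\Theta^\ell_{ab}\in\mathcal A(\dot w_{U_a}), \tag{E.1}$$
$$K^\ell\succsim\operatorname{diag}_aS_{R_a}[w_{U_a}],\qquad\Theta^\ell\succsim\operatorname{diag}_aS_{R_a}[\dot w_{U_a}]. \tag{E.2}$$

*Proof.* By Definition 1, the $(a,b)$ entries of $\tilde K,\tilde\Theta,K^\ell,\Theta^\ell$ depend only on $x_{R_a},x'_{R_b}$. We use induction on $\ell$. For $\ell=1$, the smoothness of $K^0=\Theta^0$ replaces (E.1), and all sums over earlier units are empty. Abbreviate $u_a^\rho=u^\rho_{U_a}$.

**Step 1: Regularity of attention.** Let $g$ be smooth with bounded derivatives, and let $\Psi(\Sigma)=\mathbb E\,g(Z)$ for $Z\sim\mathcal N(0,\Sigma)$. On the open cone of positive definite matrices, the derivative of $\Psi$ in direction $\Sigma'$ is $\frac12\sum_{i,j}\Sigma'_{ij}\mathbb E\,\partial_i\partial_jg(Z)$. Iterating shows that all derivatives are bounded there.

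The cone is a Lipschitz domain, and $\Psi$ is continuous on its closure. Stein's extension theorem (Stein, 1970, Chapter VI, Theorem 5) thus extends $\Psi$ to a smooth function of all symmetric matrices. This applies to products of softmax entries and their derivatives.

The diagonals $K^{\ell-1}_{ij}(X,X)$ are smooth, and $K^{\ell-1}_{ii}(X,X)\ge\sigma_p^2$. Normalization is therefore multiplication by smooth positive functions. For $i\in M_\ell(a)$ and all $j$, the induction hypothesis gives $C_{ij}\in\mathcal A(u_a^1)$ and $\Gamma_{ij}\in\mathcal A(\dot u_a^1)$.

The expectations in the $(a,b)$ entries of Definition 1 are smooth functions of these $C_{ij}$ and of smooth diagonals. Lemma B.1 (a) gives $E(u_a^1)\lesssim u_a^1$ and $u_a^1\vee\dot u_a^1\lesssim\dot u_a^1$. Since $\Gamma$ enters linearly, Lemma C.1 yields
$$\tilde K_{ab},\tilde C_{ab}\in\mathcal A(u_a^1),\qquad\tilde\Theta_{ab},\tilde\Gamma_{ab}\in\mathcal A(\dot u_a^1). \tag{E.3}$$

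**Step 2: Attention passes on lower bounds.** Let $\bar p_{ai}=\mathbb E\,p_{ai}$, extended by zero for $i\notin M_\ell(a)$. As kernels in $(a,i,X)$,
$$\mathbb E[p_{ai}(X)p_{bj}(X')]\succeq\bar p_{ai}(X)\bar p_{bj}(X'),$$
because the difference is a covariance.

Put $V_{ai}=\tilde\nu_a\bar p_{ai}\nu_i$. For $i\in M_\ell(a)$, this is a smooth positive function of $x_{R_a}$. We have $w_{U'}\le w_{(\ell-1,i)}$ whenever $U'\le(\ell-1,i)$. The induction hypothesis (E.2) therefore gives
$$\tilde C\succsim\Big(\sum_i\sum_{U'\le(\ell-1,i)}V_{ai}(X)V_{bi}(X')\,S_{R(U')}[w_{U'}]\Big)_{a,b}. \tag{E.4}$$
The same holds for $\tilde\Gamma$ with $\dot w_{U'}$ in place of $w_{U'}$. The residual connections also give
$$\tilde C,\tilde\Gamma\succeq\sigma_p^2\operatorname{diag}_a\big(\tilde\nu_a(X)\tilde\nu_a(X')\big). \tag{E.5}$$

**Step 3: Nondegeneracy.** We show that, for some $c>0$,
$$|\tilde C_{ab}|\le1-c\quad(a\ne b),\qquad|\tilde C_{aa}|\le1-c\|h_{R_a}\|^2. \tag{E.6}$$
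Subtract the right side of (E.5) from $\tilde C$ and apply the Cauchy–Schwarz inequality. This gives the first bound, and also $\tilde C_{aa}\ge-1+c$. It remains to show that $\|h_{R_a}\|\lesssim\Delta:=(2-2\tilde C_{aa})^{1/2}$.

*Case $\ell\ge2$.* Every $g$ in the RKHS of $\tilde C_{aa}$ satisfies $|g(X)-g(X')|\le\|g\|\Delta$. Let $i\in M_\ell(a)$, and let $t$ be a coordinate of a token in $R(\ell-1,i)$. By (E.4), the RKHS contains $V_{ai}$, $V_{ai}\cos t$ and $V_{ai}\sin t$. Since $V_{ai}$ is bounded below, taking quotients gives $|e^{it}-e^{it'}|\lesssim\Delta$. These coordinates exhaust $x_{R_a}$.

*Case $\ell=1$.* Put $y_i=(\iota(x_i),\sigma_pe_i)\in\mathbb R^{2d}\oplus\mathbb R^T$ and $\bar y_i=y_i/\|y_i\|$. We can realize $G_{ai}=\beta_1\bar y_a^\top W\bar y_i$ with a standard Gaussian matrix $W$. Then $\tilde K_{aa}$ has the feature map
$$\Phi(X)=\Big(y_a,\ \sigma_v\sum_ip_{ai}\bar y_i\Big),$$
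whose second component is a square-integrable function of $W$.

The distance between the normalized features is $\Delta$. One coordinate of $\Phi$ is the constant $\sigma_p$, and $\|\Phi\|$ is bounded. Hence $\Phi$ is a Lipschitz function of $\Phi/\|\Phi\|$, and $\|\Phi(X)-\Phi(X')\|\lesssim\Delta$.

Let $c_i=\sigma_p/\|y_i\|$, and let primes refer to $X'$. Reading off the first component, and the $e_i$-coordinates of the second, gives
$$\|\bar y_a-\bar y_a'\|\lesssim\Delta,\qquad\|c_ip_{ai}-c_i'p'_{ai}\|_{L_2}\lesssim\Delta\quad(i\in M_1(a)).$$
On the event $\|W\|_F\le1$, all $c_ip_{ai}$ are bounded below. The second bound therefore passes, on this event, to
$$\log\frac{c_ip_{ai}}{c_ap_{aa}}=\beta_1\big\langle W,\bar y_a(\bar y_i-\bar y_a)^\top\big\rangle_F+\log\frac{c_i}{c_a}.$$
Conditioned on this event, $W$ is centered and isotropic. Since $\beta_1>0$, it follows that
$$\big\|\bar y_a(\bar y_i-\bar y_a)^\top-\bar y'_a(\bar y'_i-\bar y'_a)^\top\big\|_F\lesssim\Delta .$$
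Multiplying by $\bar y_a^\top$ gives $\|\bar y_i-\bar y_i'\|\lesssim\Delta$. The map $x_i\mapsto\bar y_i$ is a smooth embedding of $\mathbb T^d$, so $\|h_i\|\lesssim\Delta$. This proves (E.6).

**Step 4: Upper bounds.** For $a\ne b$, (E.6) keeps $\tilde C_{ab}$ in a compact subset of $(-1,1)$. Lemma C.1 (b) places $\widehat\varphi(\tilde C_{ab})$ and $\widehat\varphi\,'(\tilde C_{ab})$ in $\mathcal A(u_a^1)$.

For $a=b$, Lemmas C.2 and B.1 (b) give $\tilde C_{aa}^k\in\mathcal A(u_a^\rho)$ uniformly over $\rho^2\le k<4\rho^2$. Summing the power series gives
$$\widehat\varphi(\tilde C_{aa})\in\mathcal A(w_{U_a}),\qquad\widehat\varphi\,'(\tilde C_{aa})\in\mathcal A(w_a'),\qquad w'_a:=\sum_\rho\rho^{-\kappa}u_a^\rho .$$
Lemma B.1 (c) gives $w_a'\vee\dot u_a^1\lesssim\dot w_{U_a}$. Together with (E.3), this proves (E.1).

**Step 5: Lower bound for the NNGP kernel.** Define
$$B^\rho_{ab}=\varepsilon\sum_i\sum_{U'\le(\ell-1,i)}V_{ai}(X)V_{bi}(X')\,S_{R(U')}[w^\rho_{U'}].$$
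By (E.4), we can fix $\varepsilon>0$ such that $0\preceq B^\rho\preceq\tilde C$ for all $\rho$. Let $k$ be large and $\rho^2\le k<4\rho^2$. All terms of the binomial expansion are positive semidefinite, so
$$\tilde C^k\succeq\sum_{j=0}^T\binom kj(B^\rho)^jP_j,\qquad P_j=(\tilde C-B^\rho)^{k-j}. \tag{E.7}$$

We check that Lemma D.1 applies to each $P_j$. Lemma B.1 (a) gives $|\partial_X^\gamma B^\rho_{ab}|\lesssim\rho^{-\kappa-2}=o(1/k)$. Assumption (a) then follows from (E.6) and (C.2), by the computation leading to (C.3). For assumption (b), put $\Lambda_a=-\nabla_{h_{R_a}}^2\tilde C_{aa}(X,0)$. This matrix is positive definite by (E.6), and uniformly in $X$,
$$\tilde C_{aa}=1-\tfrac12h_{R_a}^\top\Lambda_ah_{R_a}+o(\|h_{R_a}\|^2).$$
This gives uniform convergence on $\|h_{R_a}\|\le A/\rho$ for each fixed $A$. The Gaussian bounds control the rest.

Insert the conclusion of Lemma D.1 into (E.7). The resulting lower bound is diagonal in $a$. Multiply it by $b_k$ and sum over $k\ge\rho_0^2$, using (1) and $\binom kj\asymp\rho^{2j}$. Then expand $(B^\rho_{aa})^j$.

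The $a$-th block becomes a finite sum, indexed by $j\le T$ and by choices of $i_n\in M_\ell(a)$ and $U'_n\le(\ell-1,i_n)$ for $n\le j$. Each summand dominates
$$V(X)V(X')\sum_{\rho\ge\rho_0}\rho^{2j-\kappa-2}\Big(c\,S_{R_a}[\delta_{\rho,R_a}]-\eta\,S^N_{R_a}[\delta_{\rho,R_a}]\Big)\prod_{n=1}^jS_{R(U_n')}[w^\rho_{U_n'}]. \tag{E.8}$$
Here $V=\prod_nV_{ai_n}$, the constant $c>0$ is independent of $\rho_0$, and $\eta\to0$ as $\rho_0\to\infty$.

Consider the profile
$$\mu=\sum_{\rho\ge\rho_0}\rho^{2j-\kappa-2}\,\delta_{\rho,R_a}\vee w^\rho_{U_1'}\vee\dots\vee w^\rho_{U_j'}.$$
It belongs to the cascades at $U_a$ whose root has scale at least $\rho_0$ and children labeled $U_1',\dots,U_j'$. This family is closed under doubling. Thus $\mu$ is doubling on $R_a$, with a constant independent of $\rho_0$.

Fix $N$ as in Lemma A.1 (b). By that lemma and (A.2), the sum over $\rho$ in (E.8) dominates $(c'-c''\eta)S_{R_a}[\mu]$, with $c',c''>0$ independent of $\rho_0$. Now fix $\rho_0$ so large that $c''\eta\le c'/2$. Lemma A.1 (c) removes the factor $V(X)V(X')$.

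Every list of at most $T$ units below $U_a$ occurs, so the profiles $\mu$ sum to at least $w_{U_a}^{\rho_0}$. By (B.4),
$$\widehat\varphi(\tilde C)\succsim\operatorname{diag}_aS_{R_a}[w_{U_a}].$$
This proves the first part of (E.2).

**Step 6: Lower bound for the NTK.** Repeat Step 5 with the coefficients of $\widehat\varphi\,'$. This multiplies each weight by the squared root scale and gives $\widehat\varphi\,'(\tilde C)\succsim\operatorname{diag}_aS_{R_a}[w_a']$. Hence
$$\Theta^\ell\succeq\widehat\varphi\,'(\tilde C)\,\tilde\Gamma\succsim\operatorname{diag}_a\big(S_{R_a}[w_a']\,\tilde\Gamma_{aa}\big).$$
Insert the lower bounds for $\tilde\Gamma$ from Step 2. Since $w'_a$ is doubling on $R_a$, Lemma A.1 (c) removes their smooth factors. Then (A.2) and Lemma B.1 (c) give
$$S_{R_a}[w_a']\,\tilde\Gamma_{aa}\succsim S_{R_a}\big[w_a'\vee(\delta_1+\dot v^1_{U_a})\big]\succsim S_{R_a}[\dot w_{U_a}].$$
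This completes the induction. ∎

### E.2 Proof of Theorem 4

Write $\dot m_U=m[\dot w_U]$, so that $\dot m_U\asymp\langle\xi\rangle^2m_U$ by Lemma B.1 (d).

**Part i).** A positive semidefinite kernel on $[T]\times\mathbb T^D$ is dominated by $T$ times its block diagonal. By (E.1) and Lemma C.1 (c), both inequalities in (E.2) can therefore be reversed. This identifies the RKHSs on the torus.

To return to Euclidean space, let $m$ be $m_U$ or $\dot m_U$, and work in the variables $x_{R(U)}$. Let $\chi$ be a smooth cutoff that equals $1$ on $|x|\le1$ and is supported in $|x|<2$. For periodic $f$,
$$\widehat{\chi f}(\omega)=\sum_\xi\hat f(\xi)\hat\chi(\omega-\xi).$$
Lemma A.1 (a) and the Schur test give $\int|\widehat{\chi f}|^2/m\lesssim\sum|\hat f|^2/m$. Conversely, for $f$ on Euclidean space, the same argument bounds the norm of the periodization of $\chi f$.

The periodic and Euclidean spaces thus have equivalent restrictions to $[-1,1]^D$. Undoing the dilation does not change the space, since $m(2\xi)\asymp m(\xi)$.

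**Parts ii) and iii) a).** Every unit $U'\le U$ has receptive field $[T]$, so every resolution is a constant vector. Then (B.1) and (B.2) give $\dot m_U(\xi)\lesssim\langle\xi\rangle^{-D-\kappa}$. Cascades with one node give the reverse bound.

**Part iii) c).** A causal unit at position $b$ has receptive field $[b]$. Resolutions are therefore nonincreasing vectors. For such $\lambda$, put
$$I(\lambda)=\{b<T:\lambda_b>\lambda_{b+1}\}\cup\{T\},\qquad w^*(\lambda)=\prod_{b\in I(\lambda)}\lambda_b^{-\kappa},$$
and put $w^*=0$ elsewhere.

For each $b\in I(\lambda)$, a cascade of resolution $\lambda$ has a node of scale $\lambda_b$ at position $b$. By (B.1) and (B.2), $\dot w_U\lesssim w^*$.

If $L\ge T$, these nodes can be arranged in a single path through the blocks $L,L-1,\dots$, in decreasing order of position. Equality holds in (B.1) for this cascade. Hence
$$\dot w_U\asymp w^*\qquad(L\ge T). \tag{E.9}$$

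The spectral measure of $k_{s-1/2}(\|h_{\le b}\|)$ is comparable to
$$\sum_{\rho\in\mathbb D}\rho^{-\kappa}\operatorname{Unif}\big([-\rho,\rho]^{bd}\times\{0\}\big).$$
The spectral measure of the product is the convolution of these measures.

For given scales $\rho_1,\dots,\rho_T$, put $\lambda_b=\max_{b'\ge b}\rho_{b'}$. The convolution of the corresponding uniform distributions has a density between constant multiples of $q_\lambda(\xi)$ and $q_\lambda(\xi/T)$. Given $\lambda$, the scales $\rho_b=\lambda_b$ with $b\in I(\lambda)$ are forced, and the others contribute bounded geometric sums.

The spectral density of the product thus lies between multiples of $m[w^*](\xi)$ and $m[w^*](\xi/T)$. Both are comparable to $\dot m_U(\xi)$, by (E.9) and Lemma A.1 (a).

**Part iii) b).** Residual connections give $\mathcal H_L\subseteq\mathcal H_{L+1}$, and (E.9) gives equivalence for $L\ge T$. It remains to prove strictness for $L<T$.

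**Step 1: Plane waves.** Let $\Omega$ have nonempty interior, and let $m\in\{m_U,\dot m_U\}$ with $R(U)=[T]$. In the complexified space,
$$\|e^{i\xi\cdot X}\|^2_{H[m](\Omega)}\asymp1/m(\xi). \tag{E.10}$$
For the upper bound, multiply by a smooth cutoff equal to $1$ on $\Omega$ and use Lemma A.1 (a). For the lower bound, take $\psi\in C_c^\infty(\operatorname{int}\Omega)$ with integral $1$. By the Cauchy–Schwarz inequality and the same lemma, every extension $f$ of the plane wave satisfies
$$1=\Big|\int f\psi e^{-i\xi\cdot X}dX\Big|^2\lesssim m(\xi)\int|\hat f|^2/m.$$

RKHSs that are equal as sets have equivalent norms, by the closed graph theorem. For both kernels, it therefore suffices to show that $\dot m_{(L+1,T)}/\dot m_{(L,T)}$ is unbounded.

**Step 2: Choice of frequencies.** Let $A=4(d+\kappa)+1$ and $n\in\mathbb D$. Choose $\xi$ with
$$|\xi_b|=n_b:=n^{A^{L-b}}\quad(b\le L),\qquad\xi_b=0\quad(b>L),$$
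and put $Y=\prod_{b\le L}n_b^{-d-\kappa}$. The path with units $(L+1,T),(L,L),\dots,(1,1)$ and scales $1,n_L,\dots,n_1$ shows that $\dot m_{(L+1,T)}(\xi)\ge Y$.

**Step 3: Depth $L$ loses a power.** We show that $\dot m_{(L,T)}(\xi)\lesssim n^{-1/2}Y$. A contributing cascade has $\lambda_b\ge n_b$ for all $b\le L$. There are two cases.

*Case 1: $\lambda_{j+1}\ge\sqrt{n_j}$ for some $j\le L$.* Take $j$ minimal. For $b<j$, we have $\lambda_{b+1}<\lambda_b$, so there is a node at position $b$ of scale at least $n_b$. There is also a node at a position $\ge j$ of scale at least $n_j$. By (B.1) and (B.2), these cascades contribute at most a multiple of
$$n_j^{-d/2}\prod_{b\le j}n_b^{-d-\kappa}=Y\,n_j^{-d/2}\prod_{j<b\le L}n_b^{d+\kappa}\le n^{-1/2}Y.$$
The last inequality is immediate for $j=L$. For $j<L$, it follows from $\prod_{j<b\le L}n_b\le n_{j+1}^2$ and $n_j=n_{j+1}^A$.

*Case 2: $\lambda_{j+1}<\sqrt{n_j}$ for all $j\le L$.* Then there are nodes $z_1,\dots,z_L$ at positions $1,\dots,L$ with $\rho_{z_b}\ge n_b$. None of them is the root, which has position $T>L$. A spine has at most $L$ nodes, so it misses some $z_j$. Let $z$ be the last node of the spine on the path from the root to $z_j$.

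- If $\rho_z<\sqrt{n_j}$, the off-spine product in (B.1) is at most $(\rho_z/\rho_{z_j})^2\le n^{-1}$.
- Otherwise $z$ has position exactly $j$, because it is an ancestor of $z_j$ and $\lambda_{j+1}<\sqrt{n_j}$. It is then distinct from $z_1,\dots,z_L$, and (B.2) gains the factor $n_j^{-\kappa/2}\le n^{-1/2}$.

In both subcases, the total contribution is $\lesssim n^{-1/2}Y$. Letting $n\to\infty$ completes the proof. ∎

## F SPECTRAL BIAS

*Proof of Theorem 7.*

**Part i).** Let $f=\cos(\xi\cdot X)$. For large $|\xi|$, we have $\|f\|_{L_2(P_X)}\asymp1$. The spectral theorem, the bound $\sup_{\mu\ge0}\mu e^{-2t\mu}\le1/t$, and (E.10) give
$$\|f-f_t\|_{L_2(P_X)}^2\le t^{-1}\|f\|^2_{\mathcal H_L^{\rm NTK}}\lesssim\frac1{t\,\dot m_U(\xi)}.$$

Conversely, let $\psi$ be the density of $P_X$. If the error has halved at time $t$, then
$$\tfrac12\|f\|^2_{L_2(P_X)}\le\langle f,f_t\rangle\le t\langle f,\mathcal Tf\rangle\lesssim t\int|\widehat{\psi f}|^2\,\dot m_U\lesssim t\,\dot m_U(\xi).$$
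The last two steps use Theorem 4 i) and Lemma A.1 (a).

**Part ii).** Let only $\xi_b$ be nonzero. Every contributing cascade has a node of scale at least $|\xi|$ whose receptive field contains $b$. At least $r_b$ entries of its resolution are therefore at least $|\xi|$. By (B.1) and (B.2),
$$\dot m_U(\xi)\lesssim\langle\xi\rangle^{-r_bd-\kappa}.$$
For the reverse bound, take a unit $U'$ attaining $r_b$, at a scale comparable to $\langle\xi\rangle$ and at least $|\xi|$. If $U'\ne U$, attach it to a root of scale $1$. Part i) now gives the claim about $t(\xi)$.

Let $g\in H^{(r_bd+\kappa)/2}(\mathbb R^d)$, and multiply $g(x_b)$ by a smooth cutoff in the remaining variables. By Lemma A.1 (a), the product lies in $H[\dot m_U](\mathbb R^D)$.

Conversely, suppose that $f\in H[\dot m_U](\mathbb R^D)$ equals $g(x_b)$ on $\Omega$. Integrate $f$ over the remaining variables against a smooth probability density supported in their cube. The result $\tilde g$ extends $g$. Writing $\xi=(\xi_b,\xi')$, the Cauchy–Schwarz inequality and Lemma A.1 (a) give
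$$|\widehat{\tilde g}(\xi_b)|^2\lesssim\dot m_U(\xi_b,0)\int\frac{|\hat f(\xi_b,\xi')|^2}{\dot m_U(\xi_b,\xi')}\,d\xi' .$$
Hence $\tilde g\in H^{(r_bd+\kappa)/2}(\mathbb R^d)$.

**Part iii).** The density of $P_X$ is bounded. By the kernel comparison on the torus and the min–max principle, the $j$-th eigenvalue of $\mathcal T$ is at most a multiple of $\mu_j$, the $j$-th largest value of $\dot m_U$ on $\mathbb Z^D$. By (B.1) and (B.2),
$$\sum_{|\xi|>r}\dot m_U(\xi)\lesssim\sum_{|\lambda|>r}\dot w_U(\lambda)\lesssim r^{-\kappa}.$$
Thus $j\mu_{2j}\le\sum_{i>j}\mu_i\lesssim j^{-\kappa/D}$, which is the upper bound.

Cascades with one node give $\dot m_U\gtrsim\langle\xi\rangle^{-D-\kappa}$, so the RKHS contains $H^{(D+\kappa)/2}(\Omega)$ continuously. The density is bounded below on a ball, and the embedding of this Sobolev space into $L_2$ of a ball has singular values of order $j^{-(D+\kappa)/(2D)}$. This gives the lower bound. ∎
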